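# Transitive Extensions of T-implication

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive learning systems search a space of clauses ordered by generality. Idestam-Almquist introduced T-implication as an approximation of implication that is decidable and admits least general generalizations. It is not transitive, however, and so it is not an order. We ask whether it can be turned into one by adding further valid implications.

We answer this question for every alphabet. Over propositional, function-free and monadic alphabets, T-implication already coincides with implication. Over every other alphabet, *each* transitive relation between T-implication and implication is undecidable and lacks least general generalizations. One fixed clause has an undecidable set of generalizations under all these relations, and one fixed pair of clauses has a least general generalization under none of them. Moreover, the transitive closure of T-implication is not the whole of implication. Over a suitable alphabet, the undecidability result also holds for definite clauses.

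## 1. Introduction

This paper is about the choice of a generality order on clauses, on which generalization in Inductive Logic Programming (ILP) depends. There are two classical candidates. The relation of $\theta$-subsumption is decidable and has least general generalizations (Plotkin, 1970), but it misses natural generalizations of recursive clauses. Implication misses none, but it is undecidable (Schmidt-Schauss, 1988), even for Horn clauses (Marcinkowski & Pacholski, 1992).

Idestam-Almquist (1995) proposed a relation between the two. A clause $C$ T-implies a clause $D$ if $D$ follows from the instances of $C$ obtained by substituting terms of $D$ for variables. He proved that this relation is decidable and has least general generalizations. He also noted that it is not transitive, so that, as Nienhuys-Cheng and de Wolf (1996) point out, it is not a quasi-order.

The following clauses show what goes wrong:
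$$\begin{aligned}
C_1 &= (\ p(f(y),y) \leftarrow p(u,x),\ e(x,y)\ ),\\
C_2 &= (\ p(f(y),y) \leftarrow p(f(x),x),\ e(x,y)\ ), \text{ and}\\
C_3 &= (\ p(f(c),c) \leftarrow p(f(a),a),\ e(a,b),\ e(b,c)\ ).
\end{aligned}$$
Here $C_1$ T-implies $C_2$, and $C_2$ T-implies $C_3$. But to derive $C_3$ from $C_1$ we must substitute $f(b)$ for $u$, and $f(b)$ does not occur in $C_3$.

A learner that generalizes its hypothesis repeatedly therefore works in the transitive closure of T-implication. Is this closure simply implication? If not, is it decidable, and does it have least general generalizations? More generally, does any transitive relation between T-implication and implication keep either property?

We show that all these questions have negative answers, except over the alphabets where T-implication is already implication. The known undecidability results do not settle the matter, since they concern only the largest relation in the interval. Marcinkowski (1994) showed that implication remains undecidable when the *implying* clause is fixed. In our results the *implied* clause is fixed, which is the situation of a learner holding one example.

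In section 2, we treat the exceptional alphabets and separate the transitive closure from implication. In section 3, we develop our main technique, by which chains of T-implications simulate logic programs. In section 4, we apply it to all transitive extensions at once. Section 5 summarizes the results. Only basic notions of logic programming are presupposed.

## 2. T-implication and Its Transitive Closure

We first recall the facts we need, and then compare T-implication and its closure with implication.

### 2.1 Basic Notions

An *alphabet* is a finite set of predicate and function symbols. Constants are function symbols of arity 0, and there is no built-in equality. A clause is a finite set of literals. The atoms of its positive literals are its *head atoms*, and those of its negative literals are its *body atoms*. An assignment *falsifies* a clause in an interpretation if it makes the body atoms true and the head atoms false. A substitution is *variable-pure* if it maps variables to variables.

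We write $C \Rightarrow D$ for implication. We write $C \preceq D$ if $C$ $\theta$-subsumes $D$, that is, if $C\theta \subseteq D$ for some $\theta$.

**Definition** Let $T(D)$ be the set of terms and subterms of a clause $D$. Let $\mathcal I(C,T)$ be the set of instances of $C$ obtained by replacing all variables by members of $T$. For a finite set $T \supseteq T(D)$, the clause $C$ *T-implies $D$ w.r.t. $T$* if $D$ is a propositional consequence of $\mathcal I(C,T)$. When $T=T(D)$ we say that $C$ *T-implies* $D$, and write $C \Rightarrow_T D$.

This is the original definition, with the variables of $D$ serving as their own Skolem constants. The next proposition collects Proposition 7, Corollary 6, Theorem 8, Lemma 12 and Theorem 14 of Idestam-Almquist (1995).

**Proposition 1**

a) *If $C \preceq D$ then $C \Rightarrow_T D$. If $C$ T-implies $D$ w.r.t. some $T$ then $C \Rightarrow D$.*

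b) *It is decidable whether $C$ T-implies $D$ w.r.t. a given $T$.*

c) *If $C_1$ and $C_2$ share no variables and both T-imply $D$, then so does $C_1 \cup C_2$.*

d) *Let $S$ be a finite set of variable-disjoint clauses and $T$ the set of their terms and subterms. Some clause T-implies every member of $S$ w.r.t. $T$ and is T-implied by every clause that does so.*

We also use a result of Gottlob (1987).

**Proposition 2** *If $C \Rightarrow D$ and $D$ is not a tautology, then some substitution maps the head atoms of $C$ to head atoms of $D$, and some substitution maps the body atoms of $C$ to body atoms of $D$.*

**Definition** A *transitive extension* of T-implication is a transitive relation on the clauses over a given alphabet that contains $\Rightarrow_T$ and is contained in $\Rightarrow$. The smallest one is the transitive closure of $\Rightarrow_T$, denoted $\Rightarrow_T^*$.

**Definition** Let $R$ be a relation on clauses and $S$ a non-empty set of clauses. A clause $G$ is a *generalization* of $S$ under $R$ if $G\,R\,D$ for all $D \in S$. It is a *least general generalization* (LGG) if, in addition, $C\,R\,G$ for every generalization $C$ of $S$ under $R$.

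**Definition** An alphabet is *wild* if it contains a predicate symbol $p$ and a function symbol $g$ such that either

- (I) $p$ has arity at least 2 and $g$ has arity at least 1, or
- (II) $p$ has arity 1 and $g$ has arity at least 2.

Otherwise it is *tame*.

Thus a tame alphabet is *propositional* (no predicate symbol has positive arity), *function-free* (no function symbol has positive arity) or *monadic* (no symbol has arity above 1).

### 2.2 Tame Alphabets

The function-free case of the following theorem is known (see Nienhuys-Cheng & de Wolf, 1996).

**Theorem 3 (T-implication over tame alphabets)** *Over a tame alphabet, $C \Rightarrow D$ if and only if $C \Rightarrow_T D$.*

**Proof:** Let $C \Rightarrow D$ and $T=T(D)$. If $D$ is a tautology or $C$ is ground, then $C \Rightarrow_T D$ is immediate. This covers propositional alphabets. Otherwise, by Proposition 2, $T$ is non-empty and contains the constants of $C$.

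Let the alphabet be function-free. A truth assignment that satisfied $\mathcal I(C,T)$ and falsified $D$ would define a model of $C$ with domain $T$ in which $D$ is false. Hence $C \Rightarrow_T D$.

Let the alphabet be monadic. Each literal has at most one variable, and each subclause of $C$ implies $D$. By Proposition 1c we may therefore assume that all literals of $C$ contain the same variable $x$. Suppose that a truth assignment satisfies $\mathcal I(C,T)$ and falsifies $D$. Regard it as an interpretation whose domain is the set of all terms.

Each atom of $C$ has the form $p(u(x))$, where $u$ is a word of unary function symbols. Choose a literal $L \in C$ whose word $u$ is longest, and change the interpretation so that $L\{x/t\}$ is true for all $t \notin T$. No changed atom occurs in $D$, since $T$ is closed under subterms. No changed atom occurs in $\mathcal I(C,T)$ either: if $u(t)=u'(t')$ with $t' \in T$ and $|u'| \le |u|$, then $t$ is a subterm of $t'$. The new interpretation thus satisfies all instances of $C$ and falsifies $D$, a contradiction. □

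### 2.3 The Transitive Closure

Over a wild alphabet, chains of T-implications do not always lead from a clause to its own self-resolvent.

**Example** Idestam-Almquist (1995) used the clauses
$$C=(\ p(f(x),y) \leftarrow p(z,x)\ ) \quad\text{and}\quad D=(\ p(f(x),y) \leftarrow p(z,v)\ )$$
in separating T-implication from implication. The proof below shows that no chain of T-implications leads from $C$ to $D$, whatever the intermediate clauses.

**Theorem 4 (Incompleteness of the transitive closure)** *Over every wild alphabet there are definite clauses $C$ and $D$, with two literals each, such that $C \Rightarrow D$ but not $C \Rightarrow_T^* D$.*

**Proof:** We use the following forms of atoms and terms, where each blank stands for an arbitrary term:
$$\begin{array}{lll}
\text{(I)} & [s,t]=p(s,t,\_,\ldots,\_), & \langle s\rangle=g(s,\_,\ldots,\_),\\
\text{(II)} & [s,t]=p(g(s,t,\_,\ldots,\_)), & \langle s\rangle=g(\_,g(s,\_,\ldots,\_),\_,\ldots,\_).
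\end{array}$$
Let $C=([\langle x\rangle,y] \leftarrow [z,x])$ and $D=([\langle x\rangle,y] \leftarrow [z,v])$, with distinct new variables in the blanks. From $[z,v]$ the clause $C$ yields $[\langle v\rangle,x]$, and from this it yields $[\langle x\rangle,y]$. So $C \Rightarrow D$. Clearly $C \not\preceq D$.

Let $G \Rightarrow D$. Then $G$ is not a tautology, and by Proposition 2 each literal of $G$ has a literal of $D$ as an instance. This has two consequences.

1. If $C\theta \subseteq G$, then $\theta$ is variable-pure on $C$. Indeed, $C$ and $D$ have variables in the same positions.
2. Every term of the form $\langle t\rangle$ in $T(G)$ occurs in a head atom of $G$ of the form $[\langle t\rangle,u]$. Indeed, $D$ has a term of this form in only one position.

We claim that if $G \Rightarrow D$ and $C \Rightarrow_T G$, then $C \preceq G$. Suppose $C \not\preceq G$, and let $X$ be the set of all $t$ such that $T(G)$ contains a term of the form $\langle t\rangle$. By (2), no body atom of $G$ has the form $[s,t]$ with $t \in X$. Make false the head atoms of $G$ and all atoms of the form $[s,t]$ with $s \in T(G)$ and $t \in X$. Make all other atoms true. This falsifies $G$.

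Consider a member of $\mathcal I(C,T(G))$ in which $x$ is replaced by $t$. If $t \in X$, its body is false. If $t \notin X$, its head has the form $[s,u]$ with $s \notin T(G)$, and is true. Hence $C \not\Rightarrow_T G$, which proves the claim.

Now suppose $C=G_0 \Rightarrow_T G_1 \Rightarrow_T \cdots \Rightarrow_T G_n=D$. Every $G_i$ implies $D$. If $C \preceq G_i$, then by (1) each member of $\mathcal I(G_i,T(G_{i+1}))$ contains a member of $\mathcal I(C,T(G_{i+1}))$. So $C \Rightarrow_T G_{i+1}$, and the claim gives $C \preceq G_{i+1}$. By induction $C \preceq D$, a contradiction. □

## 3. Simulation of Programs by T-implication

Theorem 4 shows that a chain of T-implications cannot follow an arbitrary derivation. By Proposition 2, moreover, no clause in a chain ending in a non-tautological clause $D$ has deeper terms than $D$. We now construct clauses for which such chains nevertheless perform unbounded computations.

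Two ingredients are familiar. Terms are kept shallow by replacing them with variables, as in flattening (Rouveirol, 1994). Several rules are packed into one clause by means of selectors and dummy values, much as in the work of Gottlob and Papadimitriou (2003) and Gutiérrez-Basulto et al. (2015). What we add is a packing that *reproduces itself*, so that each computation step is a T-implication between two clauses of the same form.

### 3.1 Envelopes

Fix a unary function symbol $f$, a finite set of *program predicates* of positive arity, and a variable $z$ called the *root*. A *program atom* has a program predicate, and each of its arguments is $x$ or $f(x)$ for some variable $x$.

**Definition** A *query* is a non-empty finite set of program atoms in which every variable occurs in some atom together with $z$. A *rule* is a non-tautological clause $H \leftarrow B$, where $B$ is a query and $H$ is a program atom whose variables occur in $B$. A *program* is a non-empty finite set of rules.

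**Definition** Given a program and queries $Q$ and $Q'$, we write $Q \vdash Q'$ if there is a substitution $\theta$ with $z\theta=z$ such that either

a) $\theta$ is variable-pure, $B\theta \subseteq Q$ and $Q'=Q \cup \{H\theta\}$ for some rule $H \leftarrow B$, or

b) $Q'\theta \subseteq Q$.

We write $\vdash^*$ for the reflexive transitive closure of $\vdash$.

A step of type (a) *fires* a rule. A step of type (b) can discard atoms, or replace a term $f(x)$ by a new variable.

Let $H_i \leftarrow B_i$, for $1 \le i \le m$, be variable-disjoint copies of the rules, with roots $z_1,\ldots,z_m$, and put $z_0=z$. Take further variables $d,c_0,\ldots,c_m$. These and the variables of the copies are reserved: we do not use them in queries. Take new binary predicate symbols $o,s_0,\ldots,s_m$, and let $\Sigma$ consist of the atoms
$$\begin{array}{ll}
o(c_i,c_i) & \text{for } 0 \le i \le m,\\
s_j(c_i,z_j) & \text{for } 0 \le i,j \le m, \text{ except when } i=j \ge 1,\\
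s_j(c_i,z),\ s_j(c_i,d) & \text{for } 1 \le i \le m \text{ and } 0 \le j \le m.
\end{array}$$
Let $\Delta$ be the set of all program atoms with arguments in $\{d,f(d)\}$.

**Definition** For a set of atoms $Q$, let
$$F[Q]=(\ H_1,\ldots,H_m \leftarrow B_1,\ldots,B_m,\ \Sigma,\ Q\ ).$$
The *envelope* of a query $Q$ is the clause $W(Q)=F[Q \cup \Delta]$.

**Example** Take the single rule $w(z,y,f(y)) \leftarrow w(z,x,y)$ and the query $Q=\{w(z,x_0,x_1)\}$. Then
$$W(Q)=(\ w(z_1,y,f(y)) \leftarrow w(z_1,x,y),\ \Sigma,\ \Delta,\ w(z,x_0,x_1)\ ).$$
Firing the rule gives $Q'=Q \cup \{L\}$, where $L=w(z,x_1,f(x_1))$. The clause $W(Q')$ is $W(Q) \cup \{\neg L\}$. It also $\theta$-subsumes $W(Q) \cup \{L\}$, by the substitution
$$\{z_1/z,\ x/x_0,\ y/x_1,\ z/d,\ x_0/d,\ x_1/d,\ c_0/c_1\}.$$
In the terminology of Idestam-Almquist, $W(Q')$ subsumes both clauses obtained from $W(Q)$ by or-introduction of $L$.

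**Lemma 5** *If $Q \vdash Q'$ then $W(Q') \Rightarrow_T W(Q)$.*

**Proof:** For a step of type (b), restrict $\theta$ to the variables of $Q'$. Then $W(Q')\theta \subseteq W(Q)$.

For a step of type (a), there are $k \ge 1$ and a variable-pure $\theta$ with $z_k\theta=z$, $B_k\theta \subseteq Q$ and $Q'=Q \cup \{L\}$, where $L=H_k\theta$. Let $\mu$ agree with $\theta$ on the variables of $B_k$, map all variables of $Q$ (including $z$) to $d$, map $c_0$ to $c_k$, and fix all other variables. Then $H_k\mu=L$, $B_k\mu \subseteq Q$ and $Q'\mu \subseteq \Delta$. The other rules and $\Delta$ are unchanged.

We check that $\Sigma\mu \subseteq \Sigma$. This is clear for the $o$-atoms. An atom $s_j(c_i,u) \in \Sigma$ is mapped to $s_j(c_{i'},u\mu)$, where $i'=k$ if $i=0$, and $i'=i$ otherwise. In both cases $i' \ge 1$. If $u \in \{z_k,z,d\}$, then $u\mu \in \{z,d\}$, so the image is in $\Sigma$. Otherwise $u=u\mu=z_j$ with $j \notin \{0,k\}$ and $j \ne i$. Then $j \neq i'$, and again the image is in $\Sigma$.

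We have shown that
$$W(Q')=W(Q) \cup \{\neg L\} \quad\text{and}\quad W(Q')\mu \subseteq W(Q) \cup \{L\}.$$
Both left-hand sides belong to $\mathcal I(W(Q'),T(W(Q)))$, and $W(Q)$ is a propositional consequence of them. □

### 3.2 Counter-models

The next lemma limits what envelopes can imply, even under unrestricted implication.

**Definition** A *pointed model* of a program and a query $Q$ is an interpretation $M$ with an element $a$ such that every rule is true under all assignments mapping $z$ to $a$, and $Q$ is true under some such assignment.

**Lemma 6** *Let $(M,a)$ be a pointed model of a program and a query $Q$. There is an interpretation $N$, whose domain includes that of $M$, with the following properties.*

a) *$W(Q)$ is false in $N$.*

b) *For every query $Q'$, every assignment that falsifies $F[Q']$ in $N$ maps $z$ to $a$, maps the variables of $Q'$ into $M$, and makes $Q'$ true in $M$.*

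**Proof:** For $f$ and the program predicates, let $N$ be the disjoint union of three parts:

- the interpretation $M$;
- a single element $*$, fixed by $f$, at which all program predicates hold;
- the terms built with $f$ from $c_0,\ldots,c_m$ and the variables of $B_1,\ldots,B_m$, where exactly the atoms of $B_1 \cup \cdots \cup B_m$ are true.

No program predicate holds of elements from different parts. So an assignment that makes a query true maps all its variables into the same part as its root.

Let $h_0$ be an assignment that makes $Q$ true in $M$ with $h_0(z)=a$, maps $d$ to $*$, and maps each $c_i$ and each variable of the $B_i$ to itself. Let the true $o$-atoms and $s_j$-atoms be exactly the images of $\Sigma$ under $h_0$. Since no rule is a tautology, $h_0$ falsifies $W(Q)$.

Let $h$ falsify $F[Q']$. Because of the atom $o(c_0,c_0)$, we have $h(c_0)=c_i$ for some $i$. Suppose $i \ge 1$. Then the atom $s_i(c_0,z_i)$ forces $h(z_i) \in \{a,*\}$. Hence $h$ maps the variables of $B_i$ either into $M$, with the root at $a$, or all to $*$. In both cases $H_i$ is true under $h$, a contradiction.

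So $i=0$, and the atom $s_0(c_0,z)$ forces $h(z)=a$. The rest follows because $Q'$ is a query. □

### 3.3 Coding into a Wild Alphabet

Suppose that all predicates in use, including $o$ and the $s_j$, are binary, and list them as $r_0,\ldots,r_{k-1}$. Given a wild alphabet, put
$$\varphi(s)=g(s,\ldots,s), \qquad \pi(s,t)=\begin{cases} p(s,t,\ldots,t) & \text{in case (I)},\\ p(g(s,t,\ldots,t)) & \text{in case (II)}.\end{cases}$$

**Definition** The *code* $\widehat C$ of a clause $C$ is obtained by reading $f(s)$ as $\varphi^k(s)$ and $r_i(s,t)$ as $\pi(\varphi^i(s),t)$. A clause is *anchored* if each of its variables is the second argument of some body atom.

Distinct atoms have distinct codes. Note that $\Sigma$ anchors $d$, all $c_i$ and all $z_j$.

For an interpretation $N$ of $f,r_0,\ldots,r_{k-1}$, we define a Herbrand interpretation $\widehat N$. Its domain consists of the ground terms over the wild alphabet, with the elements of $N$ as additional constants. Each such term has a *phase* in $\{0,\ldots,k-1\}$ and a *value* in $N$:

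- An element of $N$ has phase 0 and is its own value.
- If $s$ has phase $i$ and value $b$, then $g(s,\ldots)$ has phase $i+1$ and value $b$ when $i<k-1$. It has phase 0 and value $f(b)$ when $i=k-1$.
- Every other term has phase 0 and an arbitrary value.

An atom is true in $\widehat N$ if and only if it has the form $\pi(s,t)$, where $t$ has phase 0 and, for the phase $i$ of $s$, the predicate $r_i$ holds in $N$ of the values of $s$ and $t$.

**Lemma 7**

a) *If $C \Rightarrow_T D$ then $\widehat C \Rightarrow_T \widehat D$.*

b) *Let $C$ be anchored, and let $h$ make the body of $\widehat C$ true in $\widehat N$. Then $h$ maps all variables of $C$ to terms of phase 0, and $h$ falsifies $\widehat C$ if and only if their values falsify $C$ in $N$.*

c) *An anchored clause $C$ is true in $N$ if and only if $\widehat C$ is true in $\widehat N$.*

**Proof:** Coding commutes with substitution, maps $T(D)$ into $T(\widehat D)$, and preserves propositional consequence. This gives (a).

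If $s$ has phase 0 and value $b$, then $\varphi^i(s)$ has phase $i$ and value $b$ for $i<k$, and $\varphi^k(s)$ has phase 0 and value $f(b)$. So under an assignment of terms of phase 0, the code of an atom has the same truth value as the atom has under their values. The second argument of a true $\pi$-atom has phase 0, which gives (b). Every element of $N$ is the value of a term of phase 0, which gives (c). □

## 4. Generalization under Transitive Extensions

We now treat all transitive extensions together. Whenever we need two clauses to be related, we show that $\Rightarrow_T^*$ holds. Whenever we need them to be unrelated, we show that $\Rightarrow$ fails.

### 4.1 Undecidability

Call the following relations on the natural numbers *operations*:
$$\mathit{inc}=\{(n,n+1)\},\quad \mathit{dec}=\{(n+1,n)\},\quad \mathit{stay}=\{(n,n)\},\quad \mathit{zero}=\{(0,0)\},$$
where $n$ ranges over $\mathbb N$. A *two-counter machine* is a finite set of transitions $(q,\alpha,\beta,q')$, where $q,q'$ are states and $\alpha,\beta$ are operations. Such a transition leads from $(q,i,j)$ to $(q',i',j')$ if $(i,i') \in \alpha$ and $(j,j') \in \beta$. A configuration is *accepting* if $(\mathit{stop},0,0)$ can be reached from it.

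By Minsky (1967, chapter 14), there is a machine for which the set
$$U=\{\,n \mid (\mathit{start},n,0) \text{ is accepting}\,\}$$
is undecidable. We fix one, and add the idle transition $(\mathit{stop},\mathit{stay},\mathit{stay},\mathit{stop})$.

**Theorem 8 (Undecidability of transitive extensions)** *Over every wild alphabet there is a clause $D$ such that, for every transitive extension $R$ of T-implication, the set $\{C \mid C\,R\,D\}$ is undecidable.*

**Proof:** Consider the program with the rules
$$\begin{aligned}
w(z,f(x)) &\leftarrow w(z,x),\\
\mathit{inc}(x,f(x)) &\leftarrow w(z,x),\\
\mathit{stay}(x,x) &\leftarrow w(z,x),\\
\mathit{dec}(y,x) &\leftarrow \mathit{inc}(x,y),\ w(z,x),\ w(z,y),
\end{aligned}$$
and, for each transition $(q,\alpha,\beta,q')$, the rule
$$\mathit{acc}_q(x,y) \leftarrow \alpha(x,x'),\ \beta(y,y'),\ \mathit{acc}_{q'}(x',y'),\ w(z,x),\ w(z,y),\ w(z,x'),\ w(z,y').$$
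Define the queries
$$\begin{aligned}
\Gamma_n &= \{w(z,x_i) \mid 0 \le i \le n\} \cup \{\mathit{inc}(x_i,x_{i+1}) \mid 0 \le i<n\},\\
Q &= \Gamma_0 \cup \{\mathit{zero}(x_0,x_0),\ \mathit{acc}_{\mathit{stop}}(x_0,x_0)\},\\
Q_n &= \Gamma_n \cup \{\mathit{zero}(x_0,x_0),\ \mathit{acc}_{\mathit{start}}(x_n,x_0)\}.
\end{aligned}$$
The envelopes $W(Q)$ and $W(Q_n)$ are anchored. Let $D$ and $C_n$ be their codes.

Suppose $n \in U$, and let $b$ bound the counters in an accepting computation. From a query containing $\Gamma_i$ we obtain $\Gamma_{i+1}$ by firing the first two rules at $x_i$ and replacing $f(x_i)$ by the new variable $x_{i+1}$. So $Q \vdash^* Q \cup \Gamma_b$. The next two rules add all atoms $\mathit{stay}(x_i,x_i)$ and $\mathit{dec}(x_{i+1},x_i)$ with indices at most $b$. Following the computation backwards, the remaining rules add $\mathit{acc}_q(x_i,x_j)$ for each of its configurations $(q,i,j)$. Discarding atoms, we get $Q \vdash^* Q_n$. By Lemmas 5 and 7a, $C_n \Rightarrow_T^* D$.

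Suppose $n \notin U$. Let $M$ have domain $\mathbb N$, with $f$ the successor function, $w$ always true, and the operations as defined above. Let $\mathit{acc}_q(i,j)$ be true exactly when $(q,i,j)$ is accepting. Then $(M,0)$ is a pointed model of the program and $Q$, and no assignment makes $Q_n$ true in $M$. In the interpretation of Lemma 6, $W(Q)$ is therefore false and $W(Q_n)$ is true. By Lemma 7c, $C_n \not\Rightarrow D$.

Thus $C_n\,R\,D$ if and only if $n \in U$, and $C_n$ is computable from $n$. □

Muggleton and Page (1994) showed that the generalizations of a clause under implication cannot always be described as the clauses that subsume one finite clause. Theorem 8 shows that they need not have any decidable description.

### 4.2 Definite Clauses

An envelope has one head atom for each rule. To remain within definite clauses, we simulate the machine by a single rule.

**Theorem 9 (Undecidability for definite clauses)** *There are an alphabet and a ground definite clause $D$ with the following property. If $R$ is a transitive relation on definite clauses that lies between T-implication and implication on these clauses, then $\{C \mid C\,R\,D\}$ is undecidable.*

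**Proof:** We use a predicate $p$ of arity 9. Its arguments are the root and three groups, of lengths 2, 3 and 3. Let $E(x,y)$, $O(\alpha,u,v)$ and $A(q,k,l)$ denote $p$-atoms with root $z$ and the displayed arguments in the first, second and third group respectively. At each occurrence, all other places hold new variables. The rule is
$$\begin{aligned}
p(z;\ y,f(y);\ \gamma,u',v';\ q,k,l) \leftarrow\ & E(x,y),\\
& \mathit{mov}(z,\gamma),\ O(\gamma,u,v),\ E(u,u'),\ E(v,v'),\\
& \mathit{tr}(z,q,\alpha,\beta,q'),\ O(\alpha,k,k'),\ O(\beta,l,l'),\ A(q',k',l'),
\end{aligned}$$
where all arguments in the body are variables. The three lines of the body share only $z$.

The query $Q$ has the variables $z,x_0,x_1$, and one variable naming each state and each operation. It consists of:

- $\mathit{tr}(z,q,\alpha,\beta,q')$ for each transition $(q,\alpha,\beta,q')$;
- $\mathit{mov}(z,\mathit{inc})$, $\mathit{mov}(z,\mathit{dec})$, $\mathit{mov}(z,\mathit{stay})$ and $\mathit{init}(z,\mathit{start},x_0)$;
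- the four atoms $p(z;\ x_0,x_1;\ \omega;\ \mathit{stop},x_0,x_0)$, where $\omega$ is $(\mathit{inc},x_0,x_1)$, $(\mathit{dec},x_1,x_0)$, $(\mathit{stay},x_0,x_0)$ or $(\mathit{zero},x_0,x_0)$.

Let
$$Q_n=\{\mathit{init}(z,q,x_0),\ E(x_0,x_1),\ldots,E(x_{n-1},x_n),\ A(q,x_n,x_0)\}.$$

Each line of the body can be matched in $Q$, the third by the idle transition. We can therefore use any one line as we wish, while matching the other two in $Q$. After each firing we replace the new $f$-term by a new variable, so all matches are variable-pure.

Let $n \in U$, with counters bounded by $b$. The first line yields $E(x_i,x_{i+1})$ for all $i<b$. The second then yields $O(\alpha,x_i,x_j)$ for every operation $\alpha$ and all $(i,j) \in \alpha$ with $i,j \le b$. The third follows the computation backwards to $A(\mathit{start},x_n,x_0)$. So $Q \vdash^* Q_n$. By Lemma 5, a chain of T-implications between definite clauses leads from $W(Q_n)$ to $W(Q)$.

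Let $n \notin U$. Let $M$ consist of the natural numbers, the states and the operations, with $f$ the successor on numbers and the identity elsewhere. Let $p(z;x,y;\gamma,u,v;q,k,l)$ hold exactly when $(x,y) \in \mathit{inc}$, $\gamma$ is an operation containing $(u,v)$, and $(q,k,l)$ is accepting. Let $\mathit{tr}$, $\mathit{mov}$ and $\mathit{init}$ hold exactly as listed in $Q$, with $z$ and $x_0$ read as 0.

The operations $\mathit{inc}$, $\mathit{dec}$ and $\mathit{stay}$ are closed under adding 1 to both coordinates. So $(M,0)$ is a pointed model of the rule and $Q$. No assignment makes $Q_n$ true in $M$, and Lemma 6 gives $W(Q_n) \not\Rightarrow W(Q)$.

Finally, obtain $D$ from $W(Q)$ by replacing its variables with distinct new constants. Then $W(Q) \preceq D$, and $W(Q_n)$ implies $D$ only if it implies $W(Q)$. Hence $W(Q_n)\,R\,D$ if and only if $n \in U$. □

### 4.3 Least General Generalizations

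We turn to the second property of T-implication. The idea is to remove from the envelopes some atoms that they need in order to reproduce themselves. A second example clause prevents any common generalization from restoring them.

**Theorem 10 (Non-existence of LGGs under transitive extensions)** *Over every wild alphabet there are two clauses that have no LGG under any transitive extension of T-implication.*

**Proof:** Take the program
$$\begin{aligned}
w(z,f(x)) &\leftarrow \mathit{red}(z,z),\ w(z,x),\\
\mathit{inc}(x,f(x)) &\leftarrow \mathit{red}(z,z),\ w(z,x),
\end{aligned}$$
and, with $\Gamma_n$ as in the proof of Theorem 8, the queries $Q_n=\Gamma_n \cup \{\mathit{red}(z,z),\mathit{blue}(z,z)\}$. As in that proof, $Q_0 \vdash^* Q_n$.

Let $C_n$ be $W(Q_n)$ with all $\mathit{red}$-atoms deleted, except $\mathit{red}(z_1,z_1)$ and $\mathit{red}(z_2,z_2)$. It is anchored and contains $F[\Gamma_n]$. Put
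$$D_1=W(Q_0) \quad\text{and}\quad D_2=C_0\{z/d,\ x_0/d\}.$$
Neither is a tautology. By Lemma 5, $C_n \preceq W(Q_n) \Rightarrow_T^* D_1$. Mapping $z,x_0,\ldots,x_n$ to $d$ shows that $C_n \preceq D_2$. By Lemma 7a, every $\widehat C_n$ is thus a generalization of $\{\widehat D_1,\widehat D_2\}$ under every transitive extension.

An LGG $G$ would consequently imply $\widehat D_1$ and $\widehat D_2$, and be implied by every $\widehat C_n$. Fix $n$. We show that $G$ has more than $n$ body atoms, which is a contradiction since $n$ is arbitrary.

In the rest of the proof, $r_i(s,t)$ abbreviates $\pi(\varphi^i(s),t)$ for arbitrary terms $s,t$ of the wild alphabet. Let $B$ be the set of body atoms of $G$. Call a term $t$ *red* if $\mathit{red}(t,t) \in B$, and *blue* if $\mathit{blue}(t,t) \in B$.

*Step 1: no term is both red and blue.* By Proposition 2, some substitution $\lambda$ maps $B$ into the body of $\widehat D_2$. Suppose $t$ has both colours. Then $t\lambda$ is the second argument of $\pi$ in a body atom of $\widehat D_2$, so it is the code of a term $u$ of $D_2$. As coding is injective, $\mathit{red}(u,u)$ and $\mathit{blue}(u,u)$ are both body atoms of $D_2$. The first requires $u \in \{z_1,z_2\}$ and the second $u \in \{d,f(d)\}$, which is impossible.

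*Step 2: an interpretation in which $G$ is false.* Let $M$ be $\mathbb N$, with $f$ and $\mathit{inc}$ the successor function and relation, and with $w$, $\mathit{red}$ and $\mathit{blue}$ always true. Then $(M,0)$ is a pointed model of the program and $Q_0$. Let $N$ be given by Lemma 6. By Lemma 7c, $\widehat D_1$ is false in $\widehat N$. So some assignment $h$, defined on all variables, falsifies $G$ in $\widehat N$.

Call a term $t$ *aligned* if $th$ has phase 0. An atom can be written as $r_i(t,u)$ with $t$ aligned in at most one way, since $i$ is the phase of $\varphi^i(t)h$. Call an atom *excluded* if it is not in $B$ and has one of the following forms:

- $\mathit{red}(t,t)$ or $\mathit{blue}(t,t)$, with $t$ aligned;
- $w(t,u)$, with $t$ aligned and blue.

Let $J$ be the Herbrand interpretation on all terms of the wild alphabet, variables included, in which an atom $A$ is true exactly when $Ah$ is true in $\widehat N$ and $A$ is not excluded. The identity assignment falsifies $G$ in $J$. Since $\widehat C_n \Rightarrow G$, some substitution $\theta$ falsifies $\widehat C_n$ in $J$.

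*Step 3: $\theta h$ falsifies $\widehat C_n$ in $\widehat N$.* The body of $\widehat C_n\theta h$ is true in $\widehat N$. By Lemma 7b, $\theta$ maps all variables of $C_n$ to aligned terms. No body atom of $\widehat C_n\theta$ is excluded, so $z_1\theta$ is red and $z\theta$ is blue. By Step 1, $z_1\theta$ is not blue.

The two head atoms of $\widehat C_n\theta$ have the forms $w(z_1\theta,u)$ and $\mathit{inc}(t,u')$, with $z_1\theta$ and $t$ aligned. So neither is excluded. Both are false in $J$, and therefore their images under $h$ are false in $\widehat N$.

*Step 4: counting.* By Lemma 7b, the values of $\theta h$ falsify $C_n$, and hence $F[\Gamma_n]$, in $N$. By Lemma 6b, the values of $x_0\theta h,\ldots,x_n\theta h$ are consecutive natural numbers. So the terms $x_0\theta,\ldots,x_n\theta$ are distinct. The $n+1$ atoms $w(z\theta,x_i\theta)$ are true in $J$, and $z\theta$ is aligned and blue. Hence all of them belong to $B$. □

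For the largest extension, implication itself, the existence of LGGs was left open by Idestam-Almquist (1995) and by Nienhuys-Cheng and de Wolf (1996). That special case would not by itself give Theorem 10, since a smaller order may have LGGs, as $\theta$-subsumption does.

### 4.4 Classification of Alphabets

We can now state the complete answer to our question.

**Theorem 11 (Dichotomy for T-implication)** *For every alphabet the following are equivalent.*

a) *The alphabet is tame.*

b) *T-implication coincides with implication.*

c) *T-implication is transitive.*

d) *The transitive closure of T-implication coincides with implication.*

e) *Some transitive extension of T-implication is decidable.*

f) *Under some transitive extension of T-implication, every non-empty finite set of clauses has an LGG.*

**Proof:** By Theorem 3, (a) implies (b). Clearly (b) implies (c) and (d), and (c) implies (e) by Proposition 1b. Under (b), T-implication w.r.t. any larger set of terms also coincides with implication, so Proposition 1d gives (f). Finally, (d), (e) and (f) each imply (a), by Theorems 4, 8 and 10 respectively. □

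The following corollary rules out two other natural repairs: using larger term sets, and iterating or-introductions of a single literal.

**Corollary 12** *Let the alphabet be wild.*

a) *Suppose an algorithm assigns a finite set $T \supseteq T(D)$ to each pair of clauses $C,D$. Then the relation "$C$ T-implies $D$ w.r.t. $T$" is not transitive.*

b) *Theorems 8 and 10 hold for every transitive relation $R$ contained in implication such that $C\,R\,D$ whenever $C \preceq D \cup \{L\}$ and $C \preceq D \cup \{\neg L\}$ for some atom $L$.*

**Proof:** If the relation in (a) were transitive, it would be a decidable transitive extension. For (b), every link of the chains in the two proofs is a $\theta$-subsumption or a step of type (a) in Lemma 5. Both have the stated form, and coding preserves this form. □

### 4.5 A Transitive Restriction

T-implication can be repaired by making it smaller. It requires only that the values of the *variables* occur in $D$. We may instead require this of all terms of an instance. This is the locality condition of McAllester (1993; see also Basin & Ganzinger, 1995).

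**Definition** An instance $C\theta$ is *local* to $D$ if $T(C\theta) \subseteq T(D)$. The clause $C$ *locally implies* $D$ if $D$ is a propositional consequence of the instances of $C$ that are local to $D$.

For example, $p(f(x)) \leftarrow p(x)$ locally implies $p(f^n(a)) \leftarrow p(a)$ for every $n$. The LGG construction below is Idestam-Almquist's expansion technique, restricted to local literals.

**Proposition 13** *Local implication is decidable, transitive, and lies between $\theta$-subsumption and T-implication. Every non-empty finite set of clauses has a computable LGG under it.*

**Proof:** Decidability and the two inclusions are immediate. If $C\rho$ is local to $D$ and $D\theta$ is local to $E$, then $C\rho\theta$ is local to $E$. Since substitution preserves propositional consequence, transitivity follows.

Let $D$ be non-tautological. Consider the finitely many atoms formed from predicate symbols of $D$ and terms in $T(D)$. A *completion* of $D$ is a clause that contains $D$ and consists of exactly one of $A$ and $\neg A$ for each such atom $A$.

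Then $C$ locally implies $D$ if and only if $C$ $\theta$-subsumes every completion. Indeed, suppose $C$ locally implies $D$. By Proposition 2 it uses only predicate symbols of $D$. A truth assignment falsifying a completion falsifies some local instance of $C$, which is then contained in that completion. Conversely, a truth assignment falsifying $D$ falsifies some completion, and an instance contained in a completion is local.

Given $S$, let $G$ be the LGG under $\theta$-subsumption of all completions of its non-tautological members. It exists and is computable (Plotkin, 1970). The generalizations of $S$ under local implication are exactly the clauses that $\theta$-subsume $G$, so $G$ is an LGG. If all members of $S$ are tautologies, any one of them is an LGG. □

The steps used in Theorem 9 miss locality by a single term $f(x)$, where $x$ is a variable of the implied clause. Allowing that one new term is therefore enough to make the transitive closure undecidable.

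## 5. Concluding Remarks

We have asked whether T-implication can be extended to a generality order. The answer can be summarized as follows:

1. Over propositional, function-free and monadic alphabets, T-implication is implication.
2. Over every other alphabet, its transitive closure lies strictly between T-implication and implication.
3. Over every such alphabet, one clause has an undecidable set of generalizations under all transitive extensions.
4. Over every such alphabet, one pair of clauses has an LGG under no transitive extension.
5. Restricting T-implication to local instances gives a decidable quasi-order with computable LGGs over every alphabet.

A system that needs a decidable generality order over a wild alphabet must therefore give up some T-implications, or restrict the form of its clauses.

Our classification concerns general clauses. For definite clauses we have proved undecidability over one alphabet, which has a predicate of arity 9. We do not know whether Theorem 9 holds with a single binary predicate symbol and a single unary function symbol, apart from constants.
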